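# Adversarial RKHS Bandits at the Cost of One Run of the P-greedy Algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

In the RKHS bandit problem, a learner repeatedly selects one of $N$ arms and is rewarded according to a function of bounded norm in a reproducing kernel Hilbert space. Regret $\widetilde O(\sqrt{T\gamma_T})$ over $T$ rounds, where $\gamma_T$ is the maximum information gain, is attainable even if an adversary changes the function in every round. However, the fastest known algorithm spends $\widetilde O(N\gamma_T^2+\gamma_T^3)$ time per round. We show that the entire game can be played for about the price of one such round. For every kernel, our algorithm attains the same regret up to logarithmic factors against an oblivious adversary, in total time $\widetilde O(T+N\gamma_T^2)$ and with $\widetilde O(N\gamma_T)$ kernel evaluations. The guarantee also covers the stochastic problem. We prove that the number of kernel evaluations is optimal up to logarithmic factors: with fewer, no learner does better in the worst case than one that ignores the kernel.

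## 1 Introduction

The RKHS bandit problem models the online optimization of a non-linear function that is observed only at the selected points. Srinivas et al. (2010) studied the stochastic version, in which the function is fixed and the observations are noisy. Chatterji et al. (2019) introduced an adversarial version. Takemori and Sato (2021) set two goals for the subject: handling an adversary who may use arbitrary functions of bounded norm, and reducing the running time. This paper asks whether both goals can be met at once, with nearly optimal regret.

The first goal is now well understood. Takemori and Sato gave the first general adversarial algorithm, APG-EXP3. Iwazaki (2026) and Zhang et al. (2026) then obtained regret $\widetilde O(\sqrt{T\gamma_T})$, which matches the stochastic rate. Throughout, $\widetilde O$ hides universal powers of $\log(NT)$, and inside it $\gamma_T$ stands for $1+\gamma_T$.

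For the second goal, Takemori and Sato identified the product of the number of arms $N$ and the horizon $T$ as the main cost. Their algorithm APG-PE removes this product in the stochastic problem. It runs the P-greedy algorithm of approximation theory once and then discards arms in a few stages. Against an adversary, a discarded arm may later become the best one. Accordingly, each of the adversarial algorithms above recomputes a weight for every arm in every round.

We show that this work is unnecessary, using two observations. First, a randomized P-greedy algorithm can maintain interpolation points inside a *shrinking* set of arms while selecting only $\widetilde O(\gamma_T)$ points in total. Second, the learner can profit from the two events that spoil an elimination scheme: the return of a discarded arm, and rewards that move so much that the arms must be rescanned often. Either event leaves the learner with negative regret, which pays for a restart at half the precision. Only logarithmically many restarts can occur.

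### Contributions

1. We give a decremental P-greedy algorithm. Under any fixed sequence of deletions, it keeps the regularized power function small on the surviving arms, using only surviving arms as interpolation points. It selects $\widetilde O(\gamma_T)$ points in total (Theorem 2).

2. We propose DPG-EXP3, where DPG stands for Decremental P-Greedy. For every kernel it has expected regret $\widetilde O(\sqrt{T\gamma_T})$, makes $\widetilde O(N\gamma_T)$ kernel evaluations, and runs in expected time $\widetilde O(T+N\gamma_T^2)$ (Theorem 4). Apart from logarithmic work per round, this is the cost of selecting $\widetilde O(\gamma_T)$ points with the P-greedy algorithm.

3. We prove that a learner with a budget of $Nk/512$ kernel evaluations has regret $\Omega(\min\{T,\sqrt{NT}\})$ for some kernel with $\gamma_T=O(k\log T)$ (Theorem 6).

In the following comparison, $D_q$ is the number of P-greedy points needed for uniform error $T^{-q}$. Logarithmic factors are omitted.

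| Algorithm | Setting | Regret | Total time |
|---|---|---|---|
| BBKB (Calandriello et al., 2020) | stochastic | $\gamma_T\sqrt T$ | $NT\gamma_T^2+\gamma_T^4$ |
| APG-PE | stochastic | $\sqrt{TD_{1/2}}$ | $(N+T)D_{1/2}^2$ |
| APG-EXP3 | adversarial | $\sqrt{TD_1}$ | $T(ND_1^2+D_1^3)$ |
| Zhang et al. (2026) | adversarial | $\sqrt{T\gamma_T}$ | $TN^3$ |
| Iwazaki (2026) | adversarial | $\sqrt{T\gamma_T}$ | $T(N\gamma_T^2+\gamma_T^3)$ |
| **DPG-EXP3** | both | $\sqrt{T\gamma_T}$ | $T+N\gamma_T^2$ |

## 2 Related Work

We begin with the adversarial problem. Iwazaki (2026) and Zhang et al. (2026) combine exponential weights with a regularized estimator and a bias correction. The Nyström variant of Iwazaki is the closest result to ours. It has smaller logarithmic factors and also bounds the pseudo-regret against adaptive adversaries. For linear bandits, Ito et al. (2019) and Wei (2026) give algorithms that access the arms through a linear optimization oracle. The adversarial algorithm of Ito et al. makes a number of calls proportional to $T$, and on a list of arms each call is a scan.

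For the stochastic problem, Calandriello et al. (2022) obtain a running time additive in $N$ and $T$, with regret of the order of GP-UCB. Ma and Scarlett (2026) prove a regret lower bound of order $\sqrt{T\gamma_T/\log T}$ under Gaussian noise for every non-constant kernel on a finite domain. Our regret is therefore optimal up to logarithmic factors when noise is present. Iwazaki (2026) proves noise-free adversarial lower bounds for squared exponential and Matérn kernels.

Several of our ingredients have precedents.

- The P-greedy algorithm is due to De Marchi et al. (2005), and Chen et al. (2025) study a randomly pivoted version.
- Our doubling of weights follows Clarkson (1995) and online set cover (Alon et al., 2009). The matrix inequality uses the method of Ahlswede and Winter (2002).
- Bubeck and Slivkins (2012) monitor discarded arms at a low rate, and Auer and Chiang (2016) use negative regret to pay for a change of strategy. Peng and Rubinstein (2023) compete with many experts while storing few.
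- Reusing a perturbation to avoid recomputation goes back to Kalai and Vempala (2005).
- Block kernels appear in the query lower bounds of Cesa-Bianchi et al. (2015) and Fernández et al. (2019) for offline learning.

## 3 Problem Formulation

Let $\mathcal A$ be a set of $N\ge2$ arms, let $T\ge2$, and let $K$ be a positive semi-definite kernel on $\mathcal A$ with RKHS norm $\|\cdot\|_K$. Before the game, the adversary fixes reward functions $r_t(x)=f_t(x)+\varepsilon_t$, where $\varepsilon_t\in\mathbb R$ and

$$\|f_t\|_K\le1,\qquad |f_t(x)|\le1,\qquad |r_t(x)|\le1\qquad(x\in\mathcal A).\tag{1}$$

In round $t$ the learner selects $x_t\in\mathcal A$ and observes $r_t(x_t)$. The regret is

$$R(T)=\max_{x\in\mathcal A}\sum_{t=1}^T\bigl(r_t(x)-r_t(x_t)\bigr).$$

The usual adversarial problem is the case $K(x,x)\le1$ and $\varepsilon_t=0$. The offsets $\varepsilon_t$ cancel in the regret and will account for noise.

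The maximum information gain is

$$\gamma_T=\max_{z_1,\dots,z_T\in\mathcal A}\tfrac12\log\det\bigl(I+(K(z_i,z_j))_{i,j}\bigr).$$

We put $\bar\gamma_T=\gamma_T+\frac12\log(1+T)$ and $L=\lceil20\log(2NT)\rceil$.

The learner knows $N$ and $T$ and sees $K$ only by evaluating its entries. We charge unit time for a kernel evaluation, an arithmetic operation on reals, an exponential or logarithm, and a uniform random number. For a distribution $p$ on $\mathcal A$, we write $r_t(p)=\sum_xp(x)r_t(x)$.

## 4 Approximation on a Shrinking Set

This section develops the approximation tool. All proofs are in the appendix.

### 4.1 Regularized Power Function

We work with the kernel $\bar K=K+1$. For the analysis, fix vectors $\phi(x)\in\mathbb R^N$ with $\langle\phi(x),\phi(y)\rangle=\bar K(x,y)$. Let $\lambda>0$. For $S\subseteq\mathcal A$, let $\bar K_S$ be the kernel matrix on $S$ and let $\bar k_S(x)=(\bar K(z,x))_{z\in S}$. Define

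$$c_S(x)=(\bar K_S+\lambda I)^{-1}\bar k_S(x),\qquad P_S(x,y)=\bar K(x,y)-\bar k_S(x)^\top c_S(y).$$

The squared regularized power function is $P_S^2(x)=P_S(x,x)$. With $V_S=\lambda I+\sum_{z\in S}\phi(z)\phi(z)^\top$, we have the standard identities

$$P_S(x,y)=\lambda\,\phi(x)^\top V_S^{-1}\phi(y),\qquad P_S^2(x)=\Bigl\|\phi(x)-\sum_{z\in S}c_S(x)_z\,\phi(z)\Bigr\|^2+\lambda\|c_S(x)\|^2.\tag{2}$$

We say that $S$ *covers* $B\subseteq\mathcal A$ if $P_S^2\le2\lambda$ on $B$. For any arm $o$, the function $h=r_t-r_t(o)=f_t-f_t(o)$ has $\bar K$-norm at most $\sqrt2$ by (1). Hence, if $S$ covers $B$, then (2) gives

$$\|c_S(x)\|\le\sqrt2,\qquad \bigl|h(x)-\langle c_S(x),h|_S\rangle\bigr|\le2\sqrt\lambda\qquad(x\in B).\tag{3}$$

### 4.2 Choice of the Regularization

Call a positive integer $n$ *admissible* if, for $\lambda=n/T$, there are no distinct arms $z_1,\dots,z_n$ with $P^2_{\{z_1,\dots,z_{i-1}\}}(z_i)>\lambda$ for all $i$.

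**Lemma 1.** *Using $O(N\bar\gamma_T)$ kernel evaluations and $O(N\bar\gamma_T^2)$ time, one can either find an admissible $n\le20\bar\gamma_T$ or certify that $T\le20\bar\gamma_T$.*

In the second case every learner has regret at most $2T=O(\sqrt{T\bar\gamma_T})$. We therefore fix an admissible $n$ and put

$$\lambda=n/T,\qquad m=33\,nL^2.$$

### 4.3 The P-greedy Algorithm under Deletions

The P-greedy algorithm selects a maximizer of the power function. This fails under deletions: with $N$ identical arms, a fixed deletion order can force it to select all $N$. Algorithm 1 instead uses the maximizer only to define a sampling distribution. An arm becomes likely to be selected after it has been sampled many times. We call the selected arms *landmarks*.

**Algorithm 1 (decremental P-greedy).** Start with $Z=\emptyset$ and $w(x)=w_0:=2^{-\lceil\log_2N\rceil}$ for all $x$. On receiving a set $B$, write $S=Z\cap B$ and repeat the following steps until $S$ covers $B$. Then output $S$.

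1. Let $y$ maximize $P_S^2$ on $B$, with a fixed rule for ties.
2. Draw $x\in B\setminus Z$ with probability proportional to $P_S(x,y)^2$.
3. With probability $w(x)$, add $x$ to $Z$, and hence to $S$. Otherwise double $w(x)$.

The set $Z$ and the weights persist between calls. The algorithm *aborts* as soon as $|Z|>m$.

**Theorem 2.** *Suppose Algorithm 1 receives non-empty sets $B_1\supseteq B_2\supseteq\cdots$ that do not depend on its random choices. Then it aborts with probability at most $2N^2e^{-L}$. In all cases it makes $O(Nm)$ kernel evaluations and takes $O(Nm^2)$ time in total, plus $O(N)$ time per call.*

## 5 Bandit Problem with Shrinking Arm Sets

The learner works in *phases*. A phase has a scale $s$, starts from scratch, and runs until it stops itself or the game ends. Put

$$J=\lceil\log_2T\rceil,\qquad \alpha=\frac1{480L^3},\qquad M=2000L^2m,\qquad s_{\min}=16\Bigl(\sqrt{\frac{mTL}{\alpha}}+\frac{mL}{\alpha}\Bigr).$$

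We assume $s\ge s_{\min}$. A phase has *levels* $j=0,\dots,J$, with parameters

$$s_j=2^js,\qquad b_j=32Ls_j,\qquad \alpha_j=2^{-j}\alpha.$$

Level $j$ uses a fraction $\alpha_j$ of the rounds to estimate cumulative rewards to accuracy $s_j$. It decides which arms remain active at level $j-1$. Note that $J+1\le L$.

**State.** Level $j$ keeps the following objects.

- An active set $\mathcal A_j$, initially $\mathcal A$. These sets only shrink, and $\mathcal A_0\subseteq\dots\subseteq\mathcal A_J=\mathcal A$.
- Its own copy of Algorithm 1, which receives the successive values of $\mathcal A_j$. The latest output is $S_j$, and we write $c_j=c_{S_j}$.
- An *anchor* $o_j$, the first element of $\mathcal A_j$ in a uniformly random order of $\mathcal A$. Each level draws its own order at the start of the phase.
- A vector $u_j\in\mathbb R^{S_j}$, initially zero.

Each round $t$ produces vectors $\hat h_{j,t}\in\mathbb R^{S_j}$, which are zero unless stated otherwise. For $x\in\mathcal A_j$, let $H_j(x)$ be the sum of $\langle c_j(x),\hat h_{j,t}\rangle$ over the past rounds of the phase, each term using the coefficients in force in that round. The values $H_j(x)$ are computed for all active arms only when level $j$ is *refreshed*. The refreshes divide the phase into the *epochs* of level $j$.

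**Policies.** Each level offers two distributions over arms.

The *leader policy* is $p_j(x)\propto\exp(\bar H_j(x)/s_j)$ on $\mathcal A_j$, where

$$\bar H_j(x)=H_j(x)+b_j\mathbf 1\{x\notin\mathcal A_{j-1}\},\qquad \mathcal A_{-1}:=\mathcal A.$$

Thus an arm receives a bonus when it is discarded from the level below. To sample from $p_j$, we maximize $\bar H_j(x)+s_j\xi(x)$, where the $\xi(x)$ are independent standard Gumbel variables drawn once per epoch.

The *momentum policy* $q_j$ gives probability $(1+u_j(z)/s_j)/(2m)$ to each $z\in S_j$ and the remaining probability to $o_j$. This is well defined because $\|u_j\|<s_j$ at the start of every round.

**Algorithm 2 (one phase).** In each round, draw an independent label. It equals $j$ with probability $\alpha_j$ and is "free" with the remaining probability.

1. If the label is free, let EXP3 choose one of the $2(J+1)$ policies, and play an arm sampled from that policy. Only EXP3 sees the reward.
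2. If the label is $j$, draw $i$ uniformly from $\{1,\dots,2m\}$.
   - If $i>m$, play $o_j$ and put $\hat h_{j,t}=-(2/\alpha_j)\,r_t(o_j)\,\mathbf 1$.
   - If $i\le m$ and the $i$th landmark $z$ selected at level $j$ exists and lies in $S_j$, play $z$ and put $\hat h_{j,t}=(2m/\alpha_j)\,r_t(z)\,e_z$.
   - Otherwise play $o_j$ and ignore the reward.
3. If the label is $j$, add $\hat h_{j,t}$ to $u_j$. If now $\|u_j\|\ge s_j$, the current epoch of level $j$ is *full*. In that case, **stop** if it is the $M$th full epoch of level $j$, and otherwise refresh levels $j,j-1,\dots,0$ in this order.

A refresh of level $j$ has three steps.

- **(a)** Compute $H_j(x)$ and the estimated gap $G_j(x)=\max_{\mathcal A_j}H_j-H_j(x)$ for all $x\in\mathcal A_j$.
- **(b)** If $j\ge1$ and some $x\in\mathcal A_j\setminus\mathcal A_{j-1}$ has $G_j(x)\le b_j/2$, **stop**. Otherwise, if $j\ge1$, replace $\mathcal A_{j-1}$ by $\{x\in\mathcal A_{j-1}\cap\mathcal A_j:G_j(x)\le2b_j\}$.
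- **(c)** Pass $\mathcal A_j$ to Algorithm 1, update $S_j$ and $o_j$, and reset $u_j=0$.

If (b) does not stop, a maximizer of $H_j$ remains in $\mathcal A_{j-1}$, so the active sets are never empty.

The *probing process* consists of the labels, the indices $i$, the random orders, and the random choices of Algorithm 1. It determines the active sets, the estimates, the distributions $p_j,q_j$, and the length of the phase. The *regret of a phase* is measured against the best arm for its own rounds.

**Proposition 3.** *There is an event, determined by the probing process and of probability at least $1-6LN^2e^{-L}$, on which no copy of Algorithm 1 aborts and the following hold.*

*(i) The expected regret of the phase, given the probing process, is at most $2Ls$.*

*(ii) If the phase stops itself, this expected regret is at most $-4Ls$.*

*In all cases, a phase of length $\tau$ makes $O(LNm)$ kernel evaluations. Its expected time, given the probing process, is $O(L\tau+L^4Nm^2)$.*

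## 6 Main Results

DPG-EXP3 first applies Lemma 1. It then runs phases with scales $s_{\min},2s_{\min},4s_{\min},\dots$, using fresh randomness each time. It plays a fixed arm for the rest of the game if Lemma 1 certifies $T\le20\bar\gamma_T$, if a copy of Algorithm 1 aborts, or if $L$ phases have stopped. It does not need to know $\gamma_T$.

**Theorem 4.** *For every kernel and every reward sequence satisfying (1), DPG-EXP3 has*

$$\mathbf E[R(T)]=O\bigl(L^4\sqrt{T\bar\gamma_T}\bigr).$$

*It makes $O(L^4N\bar\gamma_T)$ kernel evaluations, and its expected total running time is*

$$O\bigl(LT+L^9N\bar\gamma_T^2\bigr).$$

*The implied constants are universal.*

**Corollary 5.**

*(i) Suppose $K(x,x)\le1$ and $\|f_t\|_K\le B$. Suppose the learner observes $f_t(x_t)+\varepsilon_t$, where the $\varepsilon_t$ are $\sigma$-sub-Gaussian and independent of each other and of the learner's randomness. Given $B$ and $\sigma$, expected regret $\widetilde O((B+\sigma)\sqrt{T\gamma_T})$ is attainable at the cost stated in Theorem 4. This includes the stochastic problem.*

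*(ii) For the adversarial linear bandit problem with $N$ arms in $\mathbb R^D$ and rewards in $[-1,1]$, expected regret $\widetilde O(\sqrt{DT})$ is attainable in expected total time $\widetilde O(T+ND^2)$.*

To specialize the bounds, let $\mathcal A\subseteq[0,1]^d$ with $d$ fixed, and use the rates of $\gamma_T$ collected in Table 1 of Ma and Scarlett (2026). For the Matérn kernel with parameter $\nu$, the regret is $\widetilde O(T^{(\nu+d)/(2\nu+d)})$ and the time is $\widetilde O(T+NT^{2d/(2\nu+d)})$. For the squared exponential and rational quadratic kernels, $\gamma_T=O(\log^{d+1}T)$. The total time is then $N+T$ up to polylogarithmic factors.

The next theorem shows that the number of kernel evaluations cannot be reduced in general.

**Theorem 6.** *Let $N\ge16$ and $k\ge1$ be integers, and suppose a learner always makes at most $Nk/512$ kernel evaluations. Then there are a kernel with $K(x,x)=1$ and $\gamma_T\le\frac{k+1}2\log(1+T)$, and a sequence satisfying (1) with $\varepsilon_t=0$, for which*

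$$\mathbf E[R(T)]\ge\tfrac1{128}\min\{T,\sqrt{NT}\}.$$

A multi-armed bandit algorithm attains regret $O(\min\{T,\sqrt{NT}\})$ without any kernel evaluation. Thus, for kernels with $\gamma_T=\widetilde O(k)$, a budget of $Nk/512$ evaluations does not improve the worst-case rate at all, while a budget of $\widetilde O(Nk)$ gives regret $\widetilde O(\sqrt{kT})$.

## 7 Discussion

The results have several limitations. The logarithmic factors and constants are large, and we make no claim about practical performance or numerical stability. The regret bound holds in expectation. The proof requires an oblivious adversary, because both Theorem 2 and the reuse of the Gumbel variables rely on independence from the rewards.

The lower bound applies to learners that see the kernel only through its entries. A learner that exploits the coordinates of the arms may do better for a particular kernel. Also, Theorem 6 forces only $\widetilde\Omega(T+N\gamma_T)$ time. We do not know whether the term $N\gamma_T^2$ can be lowered to $N\gamma_T$ when $N$ is large.

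## 8 Conclusion

For every kernel, stochastic and adversarial RKHS bandits admit regret $\widetilde O(\sqrt{T\gamma_T})$ at the cost of one P-greedy computation and logarithmic work per round, up to polylogarithmic factors. The number of kernel evaluations this requires is $N\gamma_T$ in the worst case, again up to such factors.

## Appendix

## A Proofs

### A.1 Concentration Inequalities

We collect the standard inequalities that we need. All sequences below are adapted to a filtration, and each conclusion holds for all partial sums simultaneously. We write $\mu_i$ for the conditional mean of $X_i$.

**Lemma 7.**

*(a) If $Y_i$ are symmetric $k\times k$ matrices with $\mathbf E[e^{Y_i}\mid\text{past}]\preceq I$, then $\sum Y_i\preceq LI$ with probability at least $1-ke^{-L}$.*

*(b) If $X_i\in[0,a]$, then each of the inequalities $\sum X_i\le2\sum\mu_i+aL$ and $\sum\mu_i\le2\sum X_i+2aL$ holds with probability at least $1-e^{-L}$.*

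*(c) If $|X_i|\le a$ and the conditional second moments sum to at most a constant $V$, then $|\sum(X_i-\mu_i)|\le2\sqrt{VL}+aL$ with probability at least $1-2e^{-L}$.*

*Proof.* By the Golden–Thompson inequality $\operatorname{Tr}e^{A+B}\le\operatorname{Tr}(e^Ae^B)$, the process $\operatorname{Tr}\exp(\sum Y_i)$ is a non-negative supermartingale starting at $k$. Ville's maximal inequality gives (a).

For (b), apply (a) to $(X_i-2\mu_i)/a$ and to $(\mu_i/2-X_i)/a$, using $e^z\le1+2z$ and $e^{-z}\le1-z/2$ on $[0,1]$.

For (c), apply (a) to $\pm\theta(X_i-\mu_i)-\theta^2\mathbf E[X_i^2\mid\text{past}]$ with $\theta=\min\{1/a,\sqrt{L/V}\}$, using $e^z\le1+z+z^2$ on $[-1,1]$. ∎

### A.2 Proof of Lemma 1

Fix $n\le T$, let $\lambda=n/T$, and put $\Psi(Z)=\log\det(I+\bar K_Z/\lambda)$. Adding an arm $z$ to $Z$ increases $\Psi$ by $\log(1+P_Z^2(z)/\lambda)$. By (2) this increment decreases as $Z$ grows, so $\Psi$ is monotone and submodular.

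Select $\min\{n,N\}$ arms greedily, and let $\Gamma$ be the resulting value of $\Psi$. This takes $O(Nn)$ kernel evaluations and $O(Nn^2)$ time. The theorem of Nemhauser et al. (1978) gives

$$\Gamma\ge(1-1/e)\max_{|Z|\le n}\Psi(Z).$$

If $\Gamma\le0.4n$, the maximum is less than $n\log2$, so $n$ is admissible.

Now repeat each element of a set $Z$ with $|Z|\le n$ exactly $\lfloor T/n\rfloor\ge1/(2\lambda)$ times. This gives at most $T$ points. Passing from $K$ to $K+1$ multiplies the determinant in the definition of $\gamma_T$ by at most $1+T$. Since $\log(1+a)\le2\log(1+a/2)$, we obtain $\Psi(Z)\le4\bar\gamma_T$.

The test $\Gamma\le0.4n$ therefore succeeds whenever $10\bar\gamma_T\le n\le T$. Try $n=1,2,4,\dots$ up to $T$. Either the test first succeeds at some $n\le20\bar\gamma_T$, or $T\le20\bar\gamma_T$. The costs form a geometric series. ∎

### A.3 Proof of Theorem 2

Each arm is drawn at most $\ell:=\lceil\log_2N\rceil+1\le L/2$ times, since it is selected with certainty once its weight is $1$.

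**A reference set.** List the arms so that every $B_i$ is an initial segment. Go through the list and keep an arm if its squared power function, relative to the arms kept so far, exceeds $\lambda$. Let $Z^*$ be the set of kept arms. It is not random, and $|Z^*|<n$ by admissibility.

For $B$ in the sequence, put $V_B^*=V_{Z^*\cap B}$. Then

$$\phi(x)^\top(V_B^*)^{-1}\phi(x)\le1\qquad(x\in B).\tag{4}$$

Indeed, if $x$ was kept, then $V_B^*\succeq\phi(x)\phi(x)^\top$. Otherwise (4) follows from (2), because all arms kept before $x$ lie in $B$.

**Unselected arms have little weight.** Fix $B$ in the sequence. Consider every draw of an arm $x\in B$, including draws made in earlier calls. Let $w$ be its weight at that draw, let $\chi$ indicate whether it is selected, and let $\psi=(V_B^*)^{-1/2}\phi(x)$. Put $Y=(w/2-\chi)\psi\psi^\top$.

By (4), $a:=\|\psi\|^2\le1$. Conditionally on $x$ and the past,

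$$\mathbf E\,e^{(w/2-\chi)a}\le e^{wa/2}(1-wa/2)\le1,$$

so $\mathbf E\,e^Y\preceq I$. The weights used in the past draws of an unselected arm $x$ sum to $w(x)-w_0$. Hence Lemma 7(a) gives, at all times,

$$\sum_{x\in B\setminus Z}(w(x)-w_0)\,\phi(x)\phi(x)^\top\preceq2\sum_{x\in B\cap Z}\phi(x)\phi(x)^\top+2LV_B^*.\tag{5}$$

The sequence has at most $N$ distinct sets, so (5) holds for all of them with probability at least $1-N^2e^{-L}$.

**One draw.** Consider a draw with current set $B$ and maximizer $y$. Put

$$v=\frac{\lambda V_S^{-1}\phi(y)}{P_S^2(y)},\qquad v(x):=\langle v,\phi(x)\rangle=\frac{P_S(x,y)}{P_S^2(y)}.$$

Then $v(y)=1$ and $v^\top V_Sv=\lambda/P_S^2(y)<1/2$. In particular $y\notin S$, so the draw is well defined. Let

$$W=\sum_{x\in B\setminus Z}v(x)^2,\qquad W^*=\sum_{x\in(Z^*\cap B)\setminus Z}v(x)^2.$$

By (4) and the Cauchy–Schwarz inequality,

$$1=v(y)^2\le v^\top V_B^*v\le v^\top V_Sv+W^*\le\tfrac12+W^*.$$

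Thus $W^*\ge1/2$ and $v^\top V_B^*v\le2W^*$. Applying (5) to $v$ gives

$$\sum_{x\in B\setminus Z}(w(x)-w_0)\,v(x)^2\le1+4LW^*\le5LW^*.$$

The drawn arm lies in $Z^*$ with probability $\rho=W^*/W$. We have shown that, when (5) holds, the draw leads to a selection with probability at most $1/N+5L\rho$.

**Counting selections.** There are at most $N\ell$ draws, and at most $n\ell$ of them lie in $Z^*$. By Lemma 7(b), the values of $\rho$ sum to at most $2n\ell+2L\le3nL$. The selection probabilities then sum to at most $\ell+15nL^2\le16nL^2$. Lemma 7(b) now gives $|Z|\le32nL^2+L\le m$. The total failure probability is at most $(N^2+2)e^{-L}\le2N^2e^{-L}$.

**Cost.** Within a call, the sampling distribution changes only after a selection. So at most $m+1$ distributions are ever computed. We evaluate the diagonal of $\bar K$ and its columns at the landmarks and at the maximizers $y$, which makes $O(Nm)$ entries.

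The set $S$ undergoes $O(m)$ insertions and deletions. After each one, we update $(\bar K_S+\lambda I)^{-1}$ by a Schur complement, and the power function by

$$P^2_{S\cup\{z\}}(x)=P_S^2(x)-\frac{P_S(x,z)^2}{P_S^2(z)+\lambda}.$$

Since $|S|\le\min\{m,N\}$, each update and each sampling distribution costs $O(Nm)$ time. The draws cost $O(N\ell\log N)$ in total by binary search. ∎

### A.4 Proof of Proposition 3

Number the rounds of the phase $1,\dots,\tau$. Put

$$F_t(x)=\sum_{t'\le t}r_{t'}(x),\qquad F_t^*=\max_xF_t(x),\qquad \Delta_t(x)=F_t^*-F_t(x).$$

A *leader at time $t$* is an arm with $\Delta_t(x)=0$. For a sequence $p=(p_t)$ of distributions, let $\operatorname{Reg}(p)=F_\tau^*-\sum_{t\le\tau}r_t(p_t)$. A subscript $t$ on an object of the algorithm denotes its value during round $t$.

Let $\pi_{j,t}$ be the distribution of the played arm given the label $j$. It gives probability $1/(2m)$ to each element of $S_{j,t}$ and the rest to $o_{j,t}$.

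Put $h_{j,t}=r_t-r_t(o_{j,t})$. Conditionally on the past of the probing process, $\hat h_{j,t}$ has mean $h_{j,t}|_{S_{j,t}}$. Moreover, for every vector $c$,

$$\|\hat h_{j,t}\|\le\frac{2m}{\alpha_j},\qquad \mathbf E\|\hat h_{j,t}\|^2\le\frac{4m^2}{\alpha_j},\qquad \mathbf E\langle c,\hat h_{j,t}\rangle^2\le\frac{2m\|c\|^2+2\langle c,\mathbf 1\rangle^2}{\alpha_j}\le\frac{4m\|c\|^2}{\alpha_j}.\tag{6}$$

The choice of $s_{\min}$ gives

$$s_j\ge16\Bigl(\sqrt{mTL/\alpha_j}+mL/\alpha_j\Bigr).\tag{7}$$

In particular, $\|u_j\|\le\frac98s_j$ at all times. By (3), the estimate $H_j(x)$ of an active arm moves by at most $2s_j$ from its value at the start of an epoch.

Write $g_{j,t}(x)=\langle c_{j,t}(x),\hat h_{j,t}\rangle$ and $\bar\alpha=\sum_j\alpha_j\le1/2$. For a policy $p$, let $Y_t(p)$ be $r_t(p_t)$ in a free round and the reward actually received in any other round.

**Lemma 8.** *With probability at least $1-6LN^2e^{-L}$, the following statements hold for every level $j$. The sums run over any initial segment of the phase.*

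*(a) Algorithm 1 does not abort, and the anchor takes at most $2L$ values.*

*(b) $\bigl|\sum_t(g_{j,t}(x)-h_{j,t}(x))\bigr|\le s_j$ for every arm $x$ that is in $\mathcal A_j$ during these rounds. The same bound holds when the $t$th term is averaged over $x\sim p_{j,t}$.*

*(c) $\bigl|\sum_t\langle u_{j,t},\,\hat h_{j,t}-h_{j,t}|_{S_{j,t}}\rangle\bigr|\le s_j^2$.*

*(d) $\sum_t\sum_xp_{j,t}(x)g_{j,t}(x)^2\le s_j^2$ and $\sum_t\|\hat h_{j,t}\|^2\le ms_j^2$.*

*(e) For $p\in\{p_j,q_j\}$,*

$$\sum_tY_t(p)\ge\sum_t\Bigl((1-\bar\alpha)r_t(p_t)+\sum_i\alpha_ir_t(\pi_{i,t})\Bigr)-s.$$

*Proof.* Draw the labels and indices in advance for all remaining rounds of the game. Level $i$ is refreshed only because of levels $i,\dots,J$, and $\mathcal A_j$ is changed only by level $j+1$. We may therefore run the levels above $j$ on their own, ignoring stops and aborts caused by the other levels. This produces a decreasing sequence of sets $\mathcal A_j$ that is independent of level $j$'s random order and of its copy of Algorithm 1. The actual phase uses an initial part of that sequence, so Theorem 2 applies.

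List the arms so that each of these sets is an initial segment. An anchor must precede, in the random order, all arms listed before it. For the $i$th listed arm this has probability $1/i$, and these events are independent. Lemma 7(b) bounds their number by $2(1+\log N)+L\le2L$. This proves (a).

Next, let $c_t$ be predictable with $\|c_t\|\le\sqrt2$. By (6), (7) and Lemma 7(c),

$$\Bigl|\sum_t\langle c_t,\,\hat h_{j,t}-h_{j,t}|_{S_{j,t}}\rangle\Bigr|\le2\sqrt{8mTL/\alpha_j}+3mL/\alpha_j\le s_j/2.$$

Apply this to three kinds of sequences: $c_{j,t}(x)$, replaced by zero once $x$ leaves $\mathcal A_j$; the average of $c_{j,t}$ under $p_{j,t}$; and $u_{j,t}/s_j$. By (3), the accumulated approximation error is at most $2T\sqrt\lambda=2\sqrt{nT}\le s_j/2$. This gives (b) and (c).

By (6) and Lemma 7(b), the two sums in (d) are at most

$$\frac{16mT}{\alpha_j}+\frac{8m^2L}{\alpha_j^2}\qquad\text{and}\qquad\frac{8m^2T}{\alpha_j}+\frac{4m^2L}{\alpha_j^2}.$$

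So (d) follows from (7). Statement (e) follows from Lemma 7(c), because $|Y_t(p)|\le1$ and $2\sqrt{TL}+L\le s$.

The failure probability per level is at most $(2N^2+2N+11)e^{-L}\le6N^2e^{-L}$. ∎

We work on the event of Lemma 8 until we turn to the cost. By (b), differences of $H_j$ between active arms are within $2s_j$ of the corresponding differences of $F_t$.

**Lemma 9.** *Let $1\le t\le\tau$.*

*(a) Every leader at time $t$ lies in $\mathcal A_{0,t}$ and survives the refreshes that follow round $t$.*

*(b) Every $x\in\mathcal A_{j,t}$ has $\Delta_t(x)\le5b_j$.*

*Proof.* Let $x\in\mathcal A_{j,t}\setminus\mathcal A_{j-1,t}$ with $j\ge1$. Neither set has changed since the last refresh of level $j$. At that refresh $G_j(x)>b_j/2$: either $x$ was discarded then, or it had been discarded earlier and the phase did not stop. If $y$ maximized $H_j$ at that refresh, then

$$F_t(y)-F_t(x)\ge b_j/2-4s_j-2s_j>0.$$

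So $x$ is not a leader, and all leaders lie in $\mathcal A_{0,t}$. In a refresh after round $t$, a leader that lies in $\mathcal A_j$ has $G_j\le2s_j$ and so remains in $\mathcal A_{j-1}$. Downward induction on $j$ completes (a).

For (b), let $j<J$ and $x\in\mathcal A_{j,t}$. At the start of the current epoch of level $j+1$, we had $G_{j+1}(x)\le2b_{j+1}$. A leader at time $t$ lies in $\mathcal A_{j+1,t}$ by (a). Hence

$$\Delta_t(x)\le2b_{j+1}+4s_{j+1}+2s_{j+1}\le5b_j.$$

For $j=J$, we have $\Delta_t(x)\le2T\le5b_J$. ∎

**Lemma 10.** $\operatorname{Reg}(\pi_j)\le480L^2s_j$.

*Proof.* Suppose $x$ lies in $\mathcal A_j$ during rounds $t_1+1,\dots,t_2$. By Lemma 9(b), its reward in these rounds is

$$F_{t_2}(x)-F_{t_1}(x)\ge F_{t_2}^*-F_{t_1}^*-5b_j.$$

By telescoping, a sequence of active arms with $k$ constant pieces has regret at most $5kb_j$.

The distribution $\pi_j$ is the average of $2m$ such sequences, one for each index $i$. Each follows the anchor, except possibly on one interval where it follows a single landmark. By Lemma 8(a), each has at most $2L+2\le3L$ pieces. Thus $\operatorname{Reg}(\pi_j)\le15Lb_j=480L^2s_j$. ∎

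**Lemma 11.** *For every $x\in\mathcal A_{j,\tau}$,*

$$\operatorname{Reg}(p_j)\le\Delta_\tau(x)-b_j\mathbf 1\{x\notin\mathcal A_{j-1,\tau}\}+Ls_j.$$

*Proof.* Let $\Phi=s_j\log\sum_{y\in\mathcal A_j}\exp(\bar H_j(y)/s_j)$. Initially $\Phi=s_j\log N$. By (3), (6) and (7), $|g_{j,t}|\le s_j$. So round $t$ increases $\Phi$ by at most

$$\sum_yp_{j,t}(y)\bigl(g_{j,t}(y)+g_{j,t}(y)^2/s_j\bigr).$$

Removing arms from $\mathcal A_j$ decreases $\Phi$. An arm receives its bonus only once, and at that moment its new value of $\bar H_j$ is below $\max_{\mathcal A_j}H_j-b_j$. All bonuses together therefore increase $\Phi$ by at most $s_jNe^{-32L}\le s_j$.

By Lemma 8(b) and (d), after round $\tau$ and before any further refresh,

$$\Phi\le\sum_t\bigl(r_t(p_{j,t})-r_t(o_{j,t})\bigr)+(\log N+3)s_j.$$

On the other hand, Lemma 8(b) gives

$$\Phi\ge\bar H_j(x)\ge F_\tau(x)-\sum_tr_t(o_{j,t})-s_j+b_j\mathbf 1\{x\notin\mathcal A_{j-1,\tau}\}.$$

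Compare the two bounds and use $\log N+4\le L$. ∎

**Lemma 12.** *If level $j$ completes $M$ full epochs, then $\operatorname{Reg}(q_j)\le-14Ls_j$.*

*Proof.* By the definitions of $q_j$ and $\pi_j$,

$$r_t(q_{j,t})-r_t(\pi_{j,t})=\frac{\langle u_{j,t},\,h_{j,t}|_{S_{j,t}}\rangle}{2ms_j}.$$

Over an epoch whose final vector is $u$, we have the identity

$$2\sum_t\langle u_{j,t},\hat h_{j,t}\rangle=\|u\|^2-\sum_t\|\hat h_{j,t}\|^2.$$

Each full epoch has $\|u\|\ge s_j$. Summing over all epochs and using Lemma 8(c) and (d), we obtain

$$\sum_t\bigl(r_t(q_{j,t})-r_t(\pi_{j,t})\bigr)\ge\frac{(M-m)s_j^2/2-s_j^2}{2ms_j}\ge(500L^2-1)s_j.$$

Lemma 10 now gives $\operatorname{Reg}(q_j)\le(1-20L^2)s_j\le-14Ls_j$. ∎

**Regret of the phase.** We use the following guarantee for EXP3. With $k$ actions and at most $T$ rounds of rewards in $[-1,1]$ fixed in advance, its expected regret is at most $4\sqrt{Tk\log k}$ (Lattimore and Szepesvári, 2020, Theorem 11.1, after rescaling and padding with zeros). For $k=2(J+1)$, this is at most $s$.

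Condition on the probing process and on the arms that the policies would propose in each round. None of these depend on EXP3, so the guarantee applies to the free rounds. Now average over the proposals. Given the probing process, each proposal has the stated marginal distribution $p_{j,t}$ or $q_{j,t}$.

Thus, for each policy $p$, the learner's conditional expected reward is at least $\sum_tY_t(p)-s$. By Lemma 10,

$$\sum_j\alpha_j\operatorname{Reg}(\pi_j)\le480L^3\alpha s=s.$$

Together with Lemma 8(e), this bounds the conditional expected regret of the phase by

$$(1-\bar\alpha)\operatorname{Reg}(p)+3s\qquad\text{for every policy }p.\tag{8}$$

By Lemmas 9(a) and 11, $\operatorname{Reg}(p_0)\le Ls$. This proves (i).

Suppose the phase stops in step (b) of a refresh of level $j$, because of an arm $x$. A leader lies in $\mathcal A_j$ by Lemma 9(a), so $\Delta_\tau(x)\le b_j/2+2s_j$. Also $x\notin\mathcal A_{j-1,\tau}$. Lemma 11 gives

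$$\operatorname{Reg}(p_j)\le(-16L+2+L)s_j\le-14Ls.$$

If instead the phase stops after $M$ full epochs of level $j$, Lemma 12 gives the same bound for $q_j$. In both cases (8) is at most $-7Ls+3s\le-4Ls$. This proves (ii).

**Cost of the phase.** Only the copies of Algorithm 1 evaluate the kernel, so Theorem 2 gives $O(LNm)$ evaluations.

Every refresh is triggered by a full epoch, so each level is refreshed at most $LM$ times. A refresh adds

$$\bar k_{S_j}(x)^\top(\bar K_{S_j}+\lambda I)^{-1}u_j$$

to the stored estimate of every active arm $x$. This takes $O(Nm)$ time from the stored columns. Including Algorithm 1, the total is $O(L^2MNm)=O(L^4Nm^2)$.

Store $u_j$ as a vector minus a multiple of $\mathbf 1$, together with the sum and the sum of squares of that vector's entries. Then $u_j$ and $\|u_j\|$ can be updated in constant time. To sample from $q_j$, draw an index uniformly from $\{1,\dots,m\}$. If it belongs to a landmark $z\in S_j$, return $z$ with probability $(1+u_j(z)/s_j)/2$. In all other cases return $o_j$.

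It remains to sample from $p_j$. At the start of any round, each $\bar H_j(x)$ is within $\sqrt2\,s_j$ of its value at the start of the epoch. Hence only arms whose initial perturbed value is within $3s_j$ of the maximum can win during the epoch. Call these arms *candidates*.

An arm $x$ is a candidate exactly when it would win after $3s_j$ is added to its value. This has probability at most $e^3p_j(x)$, with $p_j$ taken at the start of the epoch. So the expected number of candidates, given the probing process, is at most $e^3$.

For each candidate, compute $c_j(x)$ and the sum of its entries at the start of the epoch, in $O(Nm)$ time. Its value can then be updated in constant time per round. Including EXP3 and the label, a round costs $O(L)$ expected time. ∎

### A.5 Proof of Theorem 4

If $T\le20\bar\gamma_T$, the regret bound is trivial. Otherwise apply Proposition 3 to each phase, conditionally on its starting round. With probability at least $1-6L^2N^2e^{-L}\ge1-1/T$, its event holds in all of the at most $L$ phases. The complementary event contributes at most $2$ to the expected regret.

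Condition on probing processes for which all these events hold. The regret of a phase is at least $-2T$, so by Proposition 3(ii) a phase with $s>T$ cannot stop itself. Hence fewer than $L$ phases stop, and the phases cover the whole game.

The regret $R(T)$ is at most the sum of the regrets of the phases. If there is one phase, its conditional expectation is at most $2Ls_{\min}$. Otherwise let $s$ be the scale of the last phase. That phase contributes at most $2Ls$. The preceding phase contributes at most $-4L(s/2)=-2Ls$, and all earlier contributions are negative. Therefore

$$\mathbf E[R(T)]\le2Ls_{\min}+2=O\bigl(L^4\sqrt{nT}+L^7n\bigr).$$

If $nL^6\le T$, the first term dominates. If $nL^6>T$, the first term already exceeds the trivial bound $2T$. Since $n\le20\bar\gamma_T$, the regret bound follows.

Summing the costs of at most $L$ phases gives $O(L^2Nm)$ kernel evaluations and $O(LT+L^5Nm^2)$ expected time. Substitute $m=33nL^2$ and add the cost of Lemma 1. ∎

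### A.6 Proof of Corollary 5

(i) Divide the observations by $B+\sigma\sqrt{2\log(2T^2)}$ and clip them to $[-1,1]$. With probability at least $1-1/T$, every $|\varepsilon_t|$ is at most $\sigma\sqrt{2\log(2T^2)}$. Conditionally on such a noise sequence, no clipping occurs and (1) holds. The remaining event contributes at most $2B$ to the expected regret. The cost bounds hold for arbitrary observations in $[-1,1]$.

(ii) We may assume that the arms span $\mathbb R^D$. Put $\Sigma=N^{-1}\sum_{x\in\mathcal A}xx^\top$ and $K(x,y)=x^\top\Sigma^{-1}y$. A reward function $\langle\theta_t,\cdot\rangle$ has squared RKHS norm $\theta_t^\top\Sigma\theta_t\le1$, so (1) holds.

The kernel has rank $D$ and $K(x,x)\le N$, so $\gamma_T\le\frac D2\log(1+NT)$. After $O(ND^2)$ preprocessing, a kernel evaluation takes $O(D)$ time. The claim follows from Theorem 4. ∎

### A.7 Proof of Theorem 6

Give each arm an independent uniform colour $\kappa(x)\in\{1,\dots,k\}$, and put

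$$K_0(x,y)=\tfrac12+\tfrac12\mathbf 1\{\kappa(x)=\kappa(y)\}.$$

Choose an arm $a$ uniformly at random. Let $K_a$ be the kernel obtained by giving $a$ a new colour of its own. It has unit diagonal and rank at most $k+1$, so $\gamma_T\le\frac{k+1}2\log(1+T)$.

Let $\beta=\min\{1,\sqrt{N/T}/8\}$. Take independent signs $\zeta_t,\zeta'_t$ with means $0$ and $\beta$, and put

$$f_t(x)=\tfrac14\zeta_t+\tfrac14(\zeta'_t-\zeta_t)\mathbf 1\{x=a\}.$$

Then $|f_t|=1/4$ and $\|f_t\|_{K_a}^2\le2(1/4)^2+2(1/2)^2<1$. We compare three runs of the learner.

- Run 0 uses $K_0$ and gives every arm the reward $\zeta_t/4$.
- Run 1 uses $K_a$ and the same rewards as run 0.
- Run 2 uses $K_a$ and the rewards $f_t$.

**Runs 0 and 1.** Couple these runs by using the same randomness. They agree until the learner evaluates a pair $(a,y)$ with $y\ne a$ and $\kappa(y)=\kappa(a)$.

Given $a$, run 1 and the colours of the other arms are independent of $\kappa(a)$. So such a pair occurs among the first $\lfloor k/16\rfloor$ evaluations involving $a$ with probability at most $1/16$.

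In run 0, at most $2(Nk/512)/(k/16)=N/16$ arms are involved in more than $k/16$ evaluations. Run 0 is independent of $a$, so $a$ is one of them with probability at most $1/16$. Hence runs 0 and 1 differ with probability at most $1/8$.

Let $t_0=\lfloor8T/N\rfloor\le T/2$, and let $E$ be the event that $a$ is played at most $t_0$ times. At most $N/8$ arms can be played more than $t_0$ times. So $E$ has probability at least $7/8$ in run 0 and at least $3/4$ in run 1.

**Runs 1 and 2.** Only one reward is observed per round. We may therefore generate the observations from two independent i.i.d. lists, one for plays of $a$ and one for all other plays. Runs 1 and 2 differ only in the distribution of the first list, and $E$ depends on that list only through its first $t_0$ entries.

The relative entropy of a sign with mean $\beta$ with respect to a fair sign is at most $\beta^2$. By Pinsker's inequality, the probabilities of $E$ in the two runs differ by at most $\sqrt{t_0\beta^2/2}\le1/4$. Thus $E$ has probability at least $1/2$ in run 2.

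In run 2, each play of an arm other than $a$ loses $\beta/4$ in conditional expectation relative to $a$. Hence

$$\mathbf E[R(T)]\ge\frac\beta4\cdot\frac12\cdot\frac T2\ge\frac1{128}\min\{T,\sqrt{NT}\}.$$

By averaging, some fixed choice of the colours, the arm $a$, and the signs attains this bound. ∎

## References

- Ahlswede, R. and Winter, A. (2002). Strong converse for identification via quantum channels. *IEEE Trans. Inf. Theory*.
- Alon, N., Awerbuch, B., Azar, Y., Buchbinder, N. and Naor, J. (2009). The online set cover problem. *SIAM J. Comput.*
- Auer, P. and Chiang, C.-K. (2016). An algorithm with nearly optimal pseudo-regret for both stochastic and adversarial bandits. *COLT*.
- Bubeck, S. and Slivkins, A. (2012). The best of both worlds: stochastic and adversarial bandits. *COLT*.
- Calandriello, D., Carratino, L., Lazaric, A., Valko, M. and Rosasco, L. (2020). Near-linear time Gaussian process optimization with adaptive batching and resparsification. *ICML*.
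- Calandriello, D., Carratino, L., Lazaric, A., Valko, M. and Rosasco, L. (2022). Scaling Gaussian process optimization by evaluating a few unique candidates multiple times. *ICML*.
- Cesa-Bianchi, N., Mansour, Y. and Shamir, O. (2015). On the complexity of learning with kernels. *COLT*.
- Chatterji, N., Pacchiano, A. and Bartlett, P. (2019). Online learning with kernel losses. *ICML*.
- Chen, Y., Epperly, E., Tropp, J. and Webber, R. (2025). Randomly pivoted Cholesky: practical approximation of a kernel matrix with few entry evaluations. *Comm. Pure Appl. Math.*
- Clarkson, K. (1995). Las Vegas algorithms for linear and integer programming when the dimension is small. *J. ACM*.
- De Marchi, S., Schaback, R. and Wendland, H. (2005). Near-optimal data-independent point locations for radial basis function interpolation. *Adv. Comput. Math.*
- Fernández, M., Woodruff, D. and Yasuda, T. (2019). Tight kernel query complexity of kernel ridge regression and kernel k-means clustering. *ICML*.
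- Ito, S., Hatano, D., Sumita, H., Takemura, K., Fukunaga, T., Kakimura, N. and Kawarabayashi, K. (2019). Oracle-efficient algorithms for online linear optimization with bandit feedback. *NeurIPS*.
- Iwazaki, S. (2026). Nearly optimal algorithms for adversarial kernelized bandits. arXiv:2605.10299.
- Kalai, A. and Vempala, S. (2005). Efficient algorithms for online decision problems. *J. Comput. Syst. Sci.*
- Lattimore, T. and Szepesvári, C. (2020). *Bandit Algorithms*. Cambridge University Press.
- Ma, C. and Scarlett, J. (2026). A general $\widetilde\Omega(\sqrt{T\gamma_T})$ lower bound for kernel bandits. arXiv:2610.11082.
- Nemhauser, G., Wolsey, L. and Fisher, M. (1978). An analysis of approximations for maximizing submodular set functions I. *Math. Program.*
- Peng, B. and Rubinstein, A. (2023). Near optimal memory-regret tradeoff for online learning. *FOCS*.
- Srinivas, N., Krause, A., Kakade, S. and Seeger, M. (2010). Gaussian process optimization in the bandit setting: no regret and experimental design. *ICML*.
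- Takemori, S. and Sato, M. (2021). Approximation theory based methods for RKHS bandits. *ICML*. arXiv:2010.12167.
- Wei, C.-Y. (2026). Follow the perturbed leader for linear bandits: $\sqrt T$ regret over general action sets. arXiv:2610.17818.
- Zhang, Y.-J., Qiu, H., Scarlett, J. and Jamieson, K. (2026). Near-optimal regret in adversarial kernel bandits. arXiv:2605.26585.
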